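# A SHORT PROOF OF THE ERROR FORMULA FOR RBF NEURAL NETWORKS WITH TWO FIXED CENTERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asgarova and Maharov expressed the error of uniform approximation by radial basis function (RBF) neural networks with two fixed centers as a supremum over closed paths. We give a short proof of their theorem and remove one of its hypotheses. The main step is a single induction, which uses neither the Diliberto–Straus algorithm nor duality and measure theory.

2010 *Mathematics Subject Classification.* 41A30, 41A50, 41A63.

*Key words and phrases.* RBF neural network, closed path, extremal path, approximation error.

## 1. Introduction

RBF neural networks go back to Broomhead and Lowe [5]. When their centers are confined to two points, they can no longer approximate every continuous function, and one asks how large the error is.

Let $Q\subset\mathbb R^d$ be compact, let $\mathbf c_1,\mathbf c_2\in\mathbb R^d$ be fixed, and let $g\in C(\mathbb R)$. The networks in question form the linear space

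$$\mathcal G=\operatorname{span}\left\{g\left(\frac{\|\mathbf x-\mathbf c_i\|}{\sigma}-\theta\right):\ i=1,2,\ \ \sigma\in\mathbb R\setminus\{0\},\ \ \theta\in\mathbb R\right\}.$$

For $f\in C(Q)$ we put $E(f,\mathcal G)=\inf_{u\in\mathcal G}\|f-u\|$, where functions carry the uniform norm on $Q$.

Asgarova and Maharov [4, Theorem 2.1] computed $E(f,\mathcal G)$ from the values of $f$ on closed paths. The difficulty is to find arbitrarily long paths along which the error of a best approximation alternates between its extreme values. In [4] this is done by iterating the Diliberto–Straus averaging operators. That method requires several case distinctions, and an extra hypothesis to keep the iterates continuous.

The simplest earlier route known to us is the one taken by Asgarova and Ismailov [3] for sums of two algebras. They obtain the paths from the alternation theorem of Asgarova, Huseynli and Ismailov [2]. That theorem is proved by studying the supports and images of an annihilating measure supplied by Singer's theorem. It therefore rests on the Hahn–Banach theorem, the Riesz representation theorem and the Jordan decomposition. The related formula of Marshall and O'Farrell [11], in terms of infinite paths, also comes from annihilating measures.

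The purpose of this note is to obtain the paths directly, using only compactness and the distance from a real number to a closed set. The one approximation theorem we quote is the univariate density theorem of [10]. As in [4], it serves only to pass from networks to sums of radial functions.

## 2. Proof of the formula for the approximation error

Put $\rho_k(\mathbf x)=\|\mathbf x-\mathbf c_1\|$ for odd $k$ and $\rho_k(\mathbf x)=\|\mathbf x-\mathbf c_2\|$ for even $k$.

**Definition 2.1** (see [4]). *A sequence $(\mathbf p_1,\dots,\mathbf p_n)$ in $Q$ with $\mathbf p_k\ne\mathbf p_{k+1}$ is a path if $\rho_k(\mathbf p_k)=\rho_k(\mathbf p_{k+1})$ for all $k<n$, or if this holds with the centers interchanged. The path is closed if $n$ is even and $(\mathbf p_1,\dots,\mathbf p_n,\mathbf p_1)$ is again a path. A subpath is a run of consecutive points of a path.*

For the coordinate functions in the plane, paths are the permissible lines of Diliberto and Straus [6], which Arnold [1] called bolts of lightning. Havinson [7] used them to characterize best approximations by sums $\varphi(x)+\psi(y)$. Ismailov [8] proved the analogue of the theorem of [4] for networks with two fixed weights.

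Consider the linear space

$$\mathcal D=\{r_1\circ\rho_1+r_2\circ\rho_2:\ r_1,r_2\in C(\mathbb R)\}\subset C(Q),$$

which contains $\mathcal G$. For a closed path $p=(\mathbf p_1,\dots,\mathbf p_{2n})$ write

$$G_p(f)=\frac1{2n}\sum_{k=1}^{2n}(-1)^{k+1}f(\mathbf p_k).$$

We begin with the standard lower bound.

**Lemma 2.1.** *If $p$ is a closed path, $f\in C(Q)$ and $r\in\mathcal D$, then $|G_p(f)|=|G_p(f-r)|\le\|f-r\|$.*

*Proof.* For each $i=1,2$, the points of $p$ split into pairs of cyclic neighbors with equal values of $\rho_i$. The two members of a pair enter $G_p$ with opposite signs, so $G_p(r)=0$. The bound follows from the triangle inequality. $\square$

We shall use the following observation twice.

$(*)$ *Let $\varphi$ and $\psi\ge0$ be continuous on a compact set $K$, with $\varphi>0$ at all zeros of $\psi$. Then $\varphi+L\psi>0$ on $K$ for some $L>0$.*

Indeed, the open sets $\{\varphi+L\psi>0\}$ increase with $L$ and cover $K$.

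The next lemma is the main step. Its conclusion is known from [2], and our contribution is the proof. The base of the induction is Kolmogorov's classical criterion [9], which we reprove. The repeated removal of points that have no partner recalls a construction of Sternfeld [12] for the problem of exact representation.

**Lemma 2.2.** *Let $h\in C(Q)$ and $E=\|h\|>0$, and suppose that $\|h-r\|\ge E$ for all $r\in\mathcal D$. Then for every $n$ there is a path $(\mathbf p_1,\dots,\mathbf p_n)$ with $h(\mathbf p_k)=(-1)^{k+1}E$ for $k=1,\dots,n$.*

*Proof.* Define compact subsets of $Q$ by

$$K_0=\{h=-E\},\qquad K_1=\{h=E\},\qquad K_{n+1}=\{\mathbf x\in K_{n-1}:\ \rho_n(\mathbf x)\in\rho_n(K_n)\}\quad(n\ge1).$$

Then $h=(-1)^{n+1}E$ on $K_n$. Say that a function *separates* two sets if it is positive on one and negative on the other. We show by induction on $n\ge1$ that

$$\text{no function in }\mathcal D\text{ separates }K_{n-1}\text{ and }K_n. \tag{2.1}$$

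Since $\mathcal D$ contains the constants, (2.1) implies that both sets are nonempty.

For $n=1$, suppose that $r\in\mathcal D$ is negative on $K_0$ and positive on $K_1$. Scale it so that $\|r\|\le E$. Then $|h-r|<E$ wherever $|h|=E$. Applying $(*)$ to $\varphi=E-|h-r|$ and $\psi=E-|h|$ gives

$$|(L+1)h-r|\le|h-r|+L|h|<(L+1)E\quad\text{on }Q.$$

Hence $\|h-r/(L+1)\|<E$, contrary to the hypothesis.

Now assume (2.1), and suppose that $r\in\mathcal D$ is negative on $K_n$ and positive on $K_{n+1}$. The nonnegative function

$$\psi(\mathbf x)=\operatorname{dist}\big(\rho_n(\mathbf x),\rho_n(K_n)\big)$$

belongs to $\mathcal D$, and its zeros in $K_{n-1}$ are exactly the points of $K_{n+1}$. By $(*)$, some $r+L\psi$ is positive on $K_{n-1}$. It is still negative on $K_n$, where $\psi$ vanishes. This contradicts (2.1) and completes the induction.

Thus every $K_n$ is nonempty. Take $\mathbf p_n\in K_n$. For $k=n-1,\dots,1$, the definition of $K_{k+1}$ provides $\mathbf p_k\in K_k$ with $\rho_k(\mathbf p_k)=\rho_k(\mathbf p_{k+1})$. Consecutive points are distinct because $h$ has opposite signs at them. $\square$

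We can now state the main result. A supremum over an empty family is taken to be $0$.

**Theorem 2.1.** *Let $Q\subset\mathbb R^d$ be compact and let $f\in C(Q)$. Assume that*

*1) the distance from $f$ to $\mathcal D$ is attained;*

*2) for some positive integer $N_0$, every path with $n>N_0$ points, or a subpath of it whose length tends to infinity with $n$, can be closed by appending at most $N_0$ points of $Q$.*

*If $g\in C(\mathbb R)$ is not a polynomial, then*

$$E(f,\mathcal G)=\sup_p|G_p(f)|, \tag{2.2}$$

*where $p$ runs over the closed paths in $Q$.*

The theorem in [4] has a further hypothesis, condition (A), which we do not need. Its wording leaves the length of the subpath unspecified, and its proof closes the whole path, a case included in 2). Remarks 2.1 and 2.2 deal with shorter subpaths. The closing estimate (2.3) below is the one used in [3, 4, 8].

*Proof.* By the theorem of Leshno, Lin, Pinkus and Schocken [10], for a continuous nonpolynomial $g$ the functions $g(wt-\theta)$, $w,\theta\in\mathbb R$, span a dense subspace of $C[a,b]$ for every interval $[a,b]$. By continuity, those with $w=1/\sigma\neq0$ suffice. Substituting $t=\rho_1(\mathbf x)$ and $t=\rho_2(\mathbf x)$ shows that $\mathcal G$ is dense in $\mathcal D$. So if $r_0$ is a best approximation to $f$ from $\mathcal D$ and $h=f-r_0$, then

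$$E:=E(f,\mathcal G)=\|h\|.$$

Lemma 2.1 gives $\sup_p|G_p(f)|\le E$. For the reverse inequality we may assume $E>0$.

By Lemma 2.2 and condition 2), for arbitrarily large $k$ there is a closed path $p$ consisting of $k$ points at which $h$ alternates between $E$ and $-E$, followed by $m\le N_0$ further points. For this path,

$$|G_p(f)|=|G_p(h)|\ge\frac{k-m}{k+m}\,E\ge\frac{k-N_0}{k+N_0}\,E. \tag{2.3}$$

Letting $k\to\infty$ proves (2.2). $\square$

The two remarks below are not part of the proof. They show that (2.2) remains true whenever the subpath has more points than are appended to it, and that it can fail otherwise.

Both use the bipartite multigraph in which each $\mathbf x\in Q$ is an edge joining the vertices $(1,\rho_1(\mathbf x))$ and $(2,\rho_2(\mathbf x))$. Paths are the edge sequences of walks in which consecutive edges are distinct. Closed paths correspond to closed walks with this property in the cyclic order.

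**Remark 2.1.** *Condition 2) may be replaced by the following: every path with more than $N_0$ points has a subpath that can be closed by appending fewer points than the subpath contains.*

A shortest walk between two vertices is a path whose consecutive edges share exactly one vertex. If it had more than $N_0$ edges, we could shorten it by replacing a subpath with the appended points in reverse order. Hence it has at most $N_0$ edges.

The path of Lemma 2.2 with $n>N_0$ points therefore extends to a closed walk with at most $n+N_0$ edges. The alternating sum of $h$ along this walk has modulus at least $(n-N_0)E>0$. Delete pairs of equal, cyclically consecutive edges for as long as possible. This preserves the modulus of the sum and leaves a closed path $p$ with

$$|G_p(f)|\ge\frac{n-N_0}{n+N_0}\,E.$$

This takes the place of (2.3).

**Remark 2.2.** *If the subpath need not have more points than are appended, then (2.2) can fail, even under 1) and condition (A) of [4].* Condition (A) requires, for $i=1,2$, that whenever $\mathbf x,\mathbf y\in Q$, $\rho_i(\mathbf x)=\rho_i(\mathbf y)$ and $\mathbf x_n\to\mathbf x$ in $Q$, there exist $\mathbf y_n\to\mathbf y$ in $Q$ with $\rho_i(\mathbf y_n)=\rho_i(\mathbf x_n)$.

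Take $\mathbf c_1=(0,0)$ and $\mathbf c_2=(2,0)$ in $\mathbb R^2$. Let $C\subset[2,3]$ be a Cantor set, and let $T$ be a homeomorphism of $C$ without periodic points. For example, identify $C$ with the $2$-adic integers and let $T$ add $1$. Put

$$Q_+=\{\rho_1\in C,\ \rho_2=\rho_1\},\qquad Q_-=\{\rho_1\in C,\ \rho_2=T(\rho_1)\},\qquad Q=Q_+\cup Q_-,$$

and let $f=\pm1$ on $Q_\pm$. The parts of $Q_\pm$ above and below the horizontal axis partition $Q$ into four compact sets. Each is mapped homeomorphically onto $C$ by both $\rho_1$ and $\rho_2$, so (A) holds. Any subpath with $N_0$ points is closed by appending its $N_0$ mirror images in the axis, in reverse order.

Each component of the multigraph is a two-sided infinite chain

$$\dots,\ (2,t),\ (1,t),\ (2,Tt),\ (1,Tt),\ \dots$$

Its links are pairs of mirror-image edges, on which $f$ is alternately $1$ and $-1$. A closed walk crosses each link equally often in the two directions, and opposite crossings enter $G_p$ with opposite signs. Thus $G_p(f)=0$ for every closed path $p$.

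On the other hand, along $n$ successive links the alternating sum of $f$ has modulus $n$, while that of a fixed $r\in\mathcal D$ telescopes and stays bounded. Hence $\|f-r\|\ge1$ for all $r\in\mathcal D$. So $0$ is a best approximation and $E(f,\mathcal G)=1$, whereas the right-hand side of (2.2) is $0$.
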